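# On the Connection between Pairwise Agreement of Targets and No Free Lunch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the binomial law for off-training set error, derived by Wolpert for a uniform distribution over all target functions, survives in universes that are very far from uniform. Let a generalizer see $N$ random questions before answering them. Then the law holds approximately for every generalizer if and only if no fixed hypothesis has appreciable posterior probability of differing from chance by order $1/\sqrt N$. The prior is arbitrary, and the constants depend neither on $N$ nor on the size of the input space. Two thresholds follow, for $r$ outputs and $m$ training examples. First, for any $M$ equally likely targets that agree pairwise at the chance rate, the law holds asymptotically exactly when $M/(r^mN)\to\infty$. Second, in Wolpert's original setting with $n$ inputs and $r$ a prime power, uniformity can be replaced by invariance along $k$ random directions exactly when $k-m-\log_r(n-m)\to\infty$. The main tool is a central limit theorem that is uniform over all $r^N$ lists of answers and assumes only a second-moment bound.

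## 1. Introduction

### 1.1 Context

Let the input space $X$ have $n$ elements and the output space $Y$ have $r\ge2$. A generalizer sees a training set $\theta$ of $m$ values of a target $f$ and guesses a hypothesis $h$. Let $E$ be its error rate on the $N=n-m$ remaining inputs. Theorem 1 of Wolpert [1] says that if all targets consistent with $\theta$ are equally likely, then for every $h$

$$P(E\mid h,\theta)=\binom Nz\frac{(r-1)^{N-z}}{r^N},\qquad z=N(1-E).\tag{1.1}$$

This "no free lunch" theorem was extended in [2] to noise and to homogeneous losses. Its analogue for search holds exactly for priors invariant under all permutations of the inputs [3, 4]. Recent discussions [5–7] treat it as a statement about the uniform prior, and observe that real targets are far simpler than uniformly random ones.

If (1.1) holds exactly for every $h$, then taking $z=N$ shows that the posterior is uniform. Any weakening of the assumption must therefore give an approximate law. The closest results I know of are the following.

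*Orthogonal targets.* Bessel's inequality shows that a fixed hypothesis is near chance on most members of a large orthogonal family, as in the theory of statistical queries [8]. This does not give the distribution of the error when $h$ may depend on the test inputs, as it may in (1.1).

*Higher-order independence.* For $r=2$, a $t$-wise independent posterior gives (1.1) to within about $t^{-1/2}$ in Kolmogorov distance [9]. For fixed $t$, such a posterior needs at least order $N^{\lfloor t/2\rfloor}$ targets.

*Independently drawn targets.* Here a union bound over $h$ works. The Gaussian version is studied in [10]. This argument does not apply to structured families such as parities.

*Linear codes.* Bazzi [11] proves a binomial law for most cosets of suitable small codes, which in our terms means most $h$. For random binary codes, the doubling argument of [12, 13] can be adapted to handle all $h$. Over general fields, Doron et al. [14] handle all cosets of a random code, with strong relative error bounds, under an assumption that requires dimension at least $240\log_rN$.

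*Independent columns.* Bartl and Mendelson [15] control the Euclidean norms of linear combinations of independent random vectors. They assume moment equivalences that parities do not satisfy.

### 1.2 The questions addressed

1. Can an assumption about pairs of targets force the whole distribution (1.1), for every generalizer?
2. Exactly which posteriors give (1.1) approximately on random questions?
3. How few targets can such a universe contain?
4. A uniform prior is invariant along all $n$ directions of function space. How many are needed?

### 1.3 Synopsis

Section 2 fixes the framework. Section 3 answers questions (1) and (2), in Theorems 1 and 2. Section 4 answers questions (3) and (4), in Theorems 3 and 4.

Theorem 4 has Wolpert's theorem as a limiting case. For Kolmogorov distance, it also replaces the coefficient 240 above by the optimal coefficient 1, over every finite field. Theorems 1–3 need no algebraic structure and no random choice of the targets.

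## 2. Preliminaries

### 2.1 The event space

I use the framework of [1], with the questions made explicit as suggested in its footnote 10.

1. Fix a training set $\theta$ of positive probability, with input set $\theta_X$. Write $\mu=P(\cdot\mid\theta)$ for the posterior over targets. The prior and the noise are arbitrary.
2. The *questions* $q_1,\dots,q_N$ are drawn from a distribution $\pi$ on $X-\theta_X$, independently of one another and of $f$. From now on $N$ is a free parameter.
3. The generalizer sees $\theta$ and all the questions, and then chooses *answers* $a\in Y^N$. A hypothesis $h$ gives $a_j=h(q_j)$.
4. The loss $\ell:Y\times Y\to[0,1]$ is *homogeneous*: every row $\ell(y,\cdot)$ is a rearrangement of one non-constant list. Zero-one loss is an example.
5. The total loss is $L_a(f)=\sum_j\ell(a_j,f(q_j))$.
6. The benchmark $W$ is a sum of $N$ independent uniform draws from the list in (4). For zero-one loss, $W/N$ has the law (1.1).

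Departure from the benchmark is measured by

$$D=\mathbb E_q\max_a\sup_t\big|\mu(L_a\le t)-\Pr(W\le t)\big|,$$

$$\Phi(s)=\mathbb E_q\max_a\big|\mathbb E_\mu e^{isL_a/\sqrt N}-\mathbb E\,e^{isW/\sqrt N}\big|.$$

The maximum is inside the expectation. Thus small $D$ means that, on most lists of questions, Wolpert's conclusion holds approximately for all generalizers at once.

Throughout, $c$ and $C$ are positive constants depending only on $r$ and $\ell$, and the $\varepsilon_j$ are independent fair signs. The bilinear pairing $\langle v,w\rangle=\mathbb E_\mu vw$ and the norm $\|\cdot\|$ refer to $L^2(\mu)$. Sections 2 and 3 apply to any $\mu$ and $\pi$ on finite spaces.

### 2.2 The advantage of a fixed hypothesis

Define

$$A_h(f)=\pi\{x:h(x)=f(x)\}-1/r,$$

$$\sigma=\sqrt N\max_h\|A_h\|,\qquad \kappa=\max_h\mathbb E_\mu\min\{1,\sqrt N|A_h|\}.$$

Clearly $\kappa\le\sigma$. Both quantities concern hypotheses chosen before the questions are drawn.

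Put $\xi_{x,y}(f)=\mathbf 1[f(x)=y]-1/r$, so that $\sum_y\xi_{x,y}=0$. For a real function $g$ on $X$, put

$$T_yg=\sum_x\pi(x)g(x)\xi_{x,y}.$$

Given $B\subset X$, let $h_{y'}$ equal $y$ on $B$ and $y'$ elsewhere. The average of $A_{h_{y'}}$ over $y'$ is $T_y\mathbf 1_B$. Hence $\|T_yg\|\le2\sigma/\sqrt N$ whenever $g$ takes values $\pm1$. Choosing $g(x)$ to be the sign of $\langle v,\xi_{x,y}\rangle$ gives, for real $v$,

$$\mathbb E_{q\sim\pi}|\langle v,\xi_{q,y}\rangle|\le 2\sigma\|v\|/\sqrt N.\tag{2.1}$$

**Lemma 1.** *Let $\mathcal V$ be a fixed finite set of real functions of norm at most $\rho$. Let $J$ index $u$ of the questions, and put $R=\sum_{j\in J}\varepsilon_j\xi_{q_j,y}$. Then*

$$\mathbb E\max_{v\in\mathcal V}\sum_{j\in J}|\langle v,\xi_{q_j,y}\rangle|\le\frac{2u\rho\sigma}{\sqrt N}+2\,\mathbb E\max_{v\in\mathcal V}|\langle v,R\rangle|.$$

*Proof.* Subtract from each summand its mean, which is bounded by (2.1). By symmetrization, the expected maximum of the centered sum is at most

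$$2\,\mathbb E\max_v\sum_{j\in J}\varepsilon_j|\langle v,\xi_{q_j,y}\rangle|.$$

Now apply the contraction principle [16, proof of Theorem 4.12]: over any finite set of real vectors $t$, $\mathbb E\max_t\sum_j\varepsilon_j|t_j|\le\mathbb E\max_t\sum_j\varepsilon_jt_j$. ∎

## 3. The assumptions needed for the choice of generalizer to be irrelevant

### 3.1 A second-moment bound suffices

**Theorem 1.** *For every posterior, every homogeneous loss, every $N\ge1$ and every real $s$,*

$$\Phi(s)\le20\,r|s|\,e^{202r^2s^2}\,\sigma.\tag{3.1}$$

*Moreover,*

$$D\le \frac{C}{\sqrt{\log(2+1/\sigma)}}.\tag{3.2}$$

The proof telescopes over the questions, as in Lindeberg's method, but in a random order. This decouples a block of questions from the rest. (Decoupling and symmetrization are combined for quadratic forms in [17].) Lemma 1 then replaces the generalizer's answers on that block by random signs. The resulting random sum is absorbed into a weight function, which closes an induction over all weights.

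*Proof.* Assume $s\ne0$, and put $\omega=s/\sqrt N$. By homogeneity, $\chi=r^{-1}\sum_ye^{i\omega\ell(a_j,y)}$ does not depend on $a_j$. Put

$$\zeta_j=e^{i\omega\ell(a_j,f(q_j))}-\chi=\sum_y\big(e^{i\omega\ell(a_j,y)}-1\big)\xi_{q_j,y}.$$

Each coefficient in the last sum has modulus at most $|\omega|$. For $I\subset\{1,\dots,N\}$ let

$$Q_I=\prod_{j\in I}(\chi+\zeta_j)-\chi^{|I|},$$

so that $|Q_I|\le2$. Writing $[k]=\{1,\dots,k\}$, define

$$\phi_k=\sup_{w}\ \mathbb E_q\max_a|\langle w,Q_{[k]}\rangle|,$$

where $w$ ranges over non-random real functions of $f$ with $\|w\|\le1$. Then $\phi_0=0$ and $\Phi(s)\le\phi_N$.

Telescoping along an ordering of $[k]$, and averaging over all orderings, gives

$$Q_{[k]}=\sum_{l=0}^{k-1}\frac{\chi^{k-l-1}}{(k-l)\binom kl}\sum_{I\subset[k],\,|I|=l}(\chi^l+Q_I)\sum_{j\in[k]-I}\zeta_j.\tag{3.3}$$

Fix $w$ and $I$, and put $J=[k]-I$ and $u=k-l$. For every $a$,

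$$\Big|\Big\langle w,(\chi^l+Q_I)\sum_{j\in J}\zeta_j\Big\rangle\Big|\le|\omega|\sum_y\sum_{j\in J}\Big(|\langle w,\xi_{q_j,y}\rangle|+|\langle w\operatorname{Re}Q_I,\xi_{q_j,y}\rangle|+|\langle w\operatorname{Im}Q_I,\xi_{q_j,y}\rangle|\Big).\tag{3.4}$$

Fix $y$. By (2.1), the first of the three sums over $J$ has expectation at most $2u\sigma/\sqrt N$.

For each of the other two, condition on the questions in $I$. Apply Lemma 1 with $\rho=2$, letting $\mathcal V$ be indexed by the answers in $I$. The expected maximum over $a$ is at most

$$4u\sigma/\sqrt N+2\,\mathbb E\max_a|\langle wR,Q_I\rangle|.$$

The real function $wR$ does not involve $a$, and it is independent of the questions in $I$. Conditioning on it and using the definition of $\phi_l$,

$$\mathbb E\max_a|\langle wR,Q_I\rangle|\le\phi_l\,\mathbb E\|wR\|\le\phi_l\sqrt u.$$

The last step holds because $\mathbb E_\varepsilon\|wR\|^2=\sum_{j\in J}\|w\xi_{q_j,y}\|^2\le u$.

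The expected maximum of the left side of (3.4) is therefore at most $r|\omega|(10u\sigma/\sqrt N+4\sqrt u\,\phi_l)$. Since $|\chi|\le1$, equation (3.3) gives, for $k\le N$,

$$\phi_k\le10r|s|\sigma+\frac{4r|s|}{\sqrt N}\sum_{l=0}^{k-1}\frac{\phi_l}{\sqrt{k-l}}.$$

Put $\gamma=64\pi r^2s^2/N$, where $\pi$ here is the usual constant. Then

$$\frac{4r|s|}{\sqrt N}\sum_{u\ge1}\frac{e^{-\gamma u}}{\sqrt u}\le\frac{4r|s|}{\sqrt N}\sqrt{\frac\pi\gamma}=\frac12.$$

Induction now gives $\phi_k\le20r|s|\sigma e^{\gamma k}$, which proves (3.1).

For (3.2) we may assume that $\sigma$ is small. Esseen's smoothing inequality [18, Chapter V] says that two laws with distribution functions $G_1,G_2$ and characteristic functions $\hat G_1,\hat G_2$ satisfy

$$\sup|G_1-G_2|\le C\int_{-\tau}^{\tau}\frac{|\hat G_1(s)-\hat G_2(s)|}{|s|}\,ds+C\sup_t\big[G_2(t+1/\tau)-G_2(t)\big].$$

Apply this to $L_a/\sqrt N$ and $W/\sqrt N$. By the Berry–Esseen theorem, the last term is at most $C(1/\tau+1/\sqrt N)$. Choosing $404r^2\tau^2=\log(1/\sigma)$ and using (3.1),

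$$D\le C\big(\tau\sqrt\sigma+1/\tau+1/\sqrt N\big).\tag{3.5}$$

It remains to remove the term $1/\sqrt N$. Apply (3.1) to zero-one loss, and use Fourier inversion on the integers to compute the probability of no errors. This gives

$$\mathbb E_q\max_a\big|\mu\{f(q_j)=a_j\text{ for all }j\}-r^{-N}\big|\le e^{CN}\sigma.$$

Summing over the $r^N$ patterns, we get $D\le e^{C_1N}\sigma$ for every loss, with $C_1$ depending only on $r$. If $\log(1/\sigma)\ge2C_1N$, then $D\le\sqrt\sigma$. Otherwise $1/\sqrt N\le C/\tau$, and (3.5) applies. Both cases give (3.2). ∎

**Example.** The questions must be random. Let $\mu$ be uniform on the parities of very many bits, and let $\pi$ be uniform, so that $\sigma$ is tiny by (4.1) below. Suppose the questions instead fill a subspace of even dimension, and the answers form a bent function on it. Then the number of correct answers takes only the two values $(N\pm\sqrt N)/2$.

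### 3.2 The exact condition

Small $\sigma$ is not necessary, since a rare but very predictable target can inflate it. The truncated quantity $\kappa$ gives the exact condition.

**Theorem 2.** *For every posterior, zero-one loss, and every $N\ge2$,*

$$c\,\kappa^3\le D\le\frac{C}{\sqrt{\log(2/\kappa)}}.\tag{3.6}$$

*The upper bound holds for every homogeneous loss. In particular, for zero-one loss and fixed $r$, along any sequence of problems $D\to0$ if and only if $\kappa\to0$.*

*Proof.* For the upper bound we may assume that $\kappa$ is small. Appendix A shows that $\mu=(1-\delta)\mu_0+\delta\mu_1$, for distributions $\mu_0,\mu_1$ with

$$\delta\le C\kappa^{1/4},\qquad\sigma(\mu_0)\le C\kappa^{1/4}.\tag{3.7}$$

Since $D(\mu)\le D(\mu_0)+\delta$, Theorem 1 gives the upper bound. The lower bound is proved in Appendix B. ∎

The lower bound uses one hypothesis, fixed before the questions are drawn. So if no such hypothesis can disturb (1.1), then neither can a generalizer that studies all the questions first.

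## 4. The smallest possible universes

This section uses zero-one loss, with $N\ge2$ and $m<n$. Training sets are noise-free, and their inputs are chosen independently of $f$.

### 4.1 Universes with few targets

**Lemma 2.** *If $\mu$ is supported on at most $K$ targets, then $D\ge c\min\{1,N/K\}^{3/2}$.*

*Proof.* Call the targets $f_i$ and fix $y$. Let $g(x)$ be $(4\sqrt K)^{-1}\sum_i\varepsilon_i\xi_{x,y}(f_i)$, clipped to $[-1,1]$. Fix $i$, and let

$$B=\Big\{x:\Big|\sum_{l\ne i}\varepsilon_l\xi_{x,y}(f_l)\Big|\le3\sqrt K\Big\}.$$

Chebyshev's inequality gives $\mathbb E\,\pi(X-B)\le1/9$. Hence $\pi(B)\ge1/2$ with probability at least $7/9$.

Changing $\varepsilon_i$ from $-1$ to $1$ never decreases $g(x)\xi_{x,y}(f_i)$. On $B$ there is no clipping, and since $|\xi_{x,y}|\ge1/r$, the increase there is at least $1/(2r^2\sqrt K)$. Therefore $|T_yg(f_i)|\ge1/(8r^2\sqrt K)$ with probability at least $7/18$.

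Average over $f_i\sim\mu$ and use inequality (A.1) of Appendix A. This gives $\kappa\ge c\min\{1,\sqrt{N/K}\}$, and Theorem 2 finishes the proof. ∎

Call a family of targets *orthogonal* if any two agree on exactly $n/r$ inputs. Examples are the linear functionals on $\mathbb F_r^k$ and the rows of any Hadamard matrix.

Let $\bar A_h$ denote $A_h$ computed with the uniform distribution on all of $X$. The vectors $v_f=(\xi_{x,y}(f)/\sqrt n)_{x,y}\in\mathbb R^{rn}$ have length at most 1, and $v_f\cdot v_h=\bar A_h(f)$. For an orthogonal family of $M$ targets, counting dimensions and Bessel's inequality give

$$M\le rn,\qquad\sum_f\bar A_h(f)^2\le1\quad\text{for every }h.\tag{4.1}$$

**Theorem 3.** *Put $\alpha=M/(r^mN)$, and let $\pi$ be uniform off the training set.*

*(a) Let the prior be uniform on any orthogonal family of $M$ targets, and let the $m$ training inputs be independent and uniform. Then*

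$$c(1+\alpha)^{-3/2}\le\mathbb E_\theta D\le \frac{C}{\sqrt{\log(2+\alpha)}}.$$

*(b) Every prior supported on at most $M$ targets has a consistent training set of size $m$ for which $D\ge c(1+\alpha)^{-3/2}$.*

*Proof.* (a) Let $M_\theta$ be the number of targets in the family consistent with $\theta$. Since $|A_h-\bar A_h|\le m/n$, equation (4.1) gives

$$\sigma\le\sqrt{N/M_\theta}+\sqrt N\,m/n\le\sqrt{N/M_\theta}+r/\alpha.\tag{4.2}$$

Given the training inputs, there are at most $r^m$ label patterns, and each has probability $M_\theta/M$. Hence $\mathbb E(1/M_\theta)\le r^m/M$. For $\alpha\ge1$ it follows that $\mathbb E\sigma\le C\alpha^{-1/2}$. Thus $\sigma\le\alpha^{-1/4}$ except with probability $C\alpha^{-1/4}$, and Theorem 1 gives the upper bound. For $\alpha<1$ that bound is trivial.

Each target other than the true one survives with probability $r^{-m}$. So $\mathbb EM_\theta\le1+\alpha N$, and $M_\theta\le2(1+\alpha)N$ with probability at least $1/2$. Lemma 2 gives the lower bound.

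(b) Build $\theta$ one point at a time. If the surviving targets take all $r$ values at some new input, add that input with the value taken by the fewest of them. If this can be done $m$ times, at most $M/r^m$ targets survive, and Lemma 2 applies.

Otherwise, complete $\theta$ in any consistent way. At each remaining input some value is impossible. The hypothesis that guesses these values has $A_h=-1/r$ almost surely. Then $\kappa\ge1/r$, and Theorem 2 applies. ∎

For linear functionals, every consistent $\theta$ has $M_\theta\ge M/r^m$. By (4.2), the upper bound then holds for each $\theta$ separately.

Consequently, fix a prime power $r$ and a small $\epsilon$, and leave the input space free. The least number of targets that gives $D\le\epsilon$ for every training set of size $m$ has order exactly $r^mN$. Each such target is described by $m+\log_rN+O(1)$ symbols.

### 4.2 Universes with few symmetries

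Now return to the exact setting of (1.1). The input space is fixed, and each of the $N=n-m$ inputs outside $\theta_X$ is asked once.

Let $Y=\mathbb F_r$, and draw $g_1,\dots,g_k:X\to Y$ independently and uniformly. Call a prior *invariant* if $P(f+bg_i)=P(f)$ for all $f$, all $i$ and all $b\in\mathbb F_r$. The prior is otherwise unrestricted, and may depend on the $g_i$.

Fix $\theta_X$. Let $\Delta$ be the supremum of the Kolmogorov distance between $P(E\mid h,\theta)$ and (1.1), over all invariant priors, all training labels of positive probability, and all $h$.

**Theorem 4.** *With $\alpha=r^{k-m}/(n-m)$,*

$$c(1+\alpha)^{-3/2}\le\mathbb E_g\Delta\le\frac{C}{\sqrt{\log(2+\alpha)}}.$$

*Thus, for fixed $r$, $\Delta\to0$ in probability if and only if $k-m-\log_r(n-m)\to\infty$.*

*Proof.* The vectors $g(x)=(g_1(x),\dots,g_k(x))$ are independent and uniform in $\mathbb F_r^k$. Condition on those with $x\in\theta_X$, and let

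$$V=\{v\in\mathbb F_r^k:v\cdot g(x)=0\text{ for all }x\in\theta_X\}.$$

The posterior of an invariant prior is unchanged by adding $v\cdot g$, for any $v\in V$. It is therefore a mixture, over functions $f_0$, of the laws of $f_0+v\cdot g$ with $v$ uniform in $V$.

For $x\notin\theta_X$, the maps $q_x:v\mapsto v\cdot g(x)$ are $N$ independent uniform elements of the dual space $V^*$. The hypothesis $h$ is correct at $x$ exactly when $q_x(v)=h(x)-f_0(x)$.

Consider the auxiliary problem with uniform inputs in $V^*$, uniform targets in $V$, and questions $q_x$. By the preceding paragraphs, $\Delta$ is at most the largest Kolmogorov distance over answer lists in this problem. Equality is attained by the uniform prior on the span of the $g_i$, with zero training labels. So the conditional expectation of $\Delta$ is the auxiliary problem's $D$.

The auxiliary targets are orthogonal, and $|V|\ge r^{k-m}$. By (4.1), $\sigma\le\sqrt{N/|V|}\le\alpha^{-1/2}$, and Theorem 1 gives the upper bound. Finally,

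$$\mathbb E|V|=1+(r^k-1)r^{-m}\le1+\alpha N,$$

so Markov's inequality and Lemma 2 give the lower bound. ∎

The uniform prior is invariant for every choice of the $g_i$. Letting $k\to\infty$ therefore recovers (1.1) exactly.

## 5. Conclusion

The main conclusions are:

1. On random questions, a second-moment bound forces the entire error distribution of every generalizer to be close to that of blind guessing.
2. After truncation, this condition is also necessary.
3. An orthogonal family of $M$ targets obeys the law until the training set has about $\log_r(M/N)$ elements. The transition occupies a bounded number of examples.
4. In Wolpert's own setting, slightly more than $m+\log_r(n-m)$ random symmetries can replace uniformity, and fewer cannot.

Three matters are left open:

1. The bound (3.1) is linear in $\sigma$, but the Kolmogorov bound (3.2) is only logarithmic. I do not know the true rate.
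2. The theorems compare distribution functions. I do not know whether they hold in total variation.
3. Theorem 4 is uniform over priors, labels and hypotheses, but treats each set of training inputs separately.

## Appendix A. Removing the exceptional targets

This appendix proves (3.7). Steps 2–4 are a quantitative form of the factorization arguments of Nikishin [19] and Maurey [20]. The truncation in Step 3 comes from a standard proof of Grothendieck's inequality. Work on the support of $\mu$, fix $y$, and put $U=\sqrt N\,T_y$.

*Step 1.* For every $g:X\to[-1,1]$,

$$\mathbb E_\mu\min\{1,|Ug|\}\le\beta:=C\kappa.\tag{A.1}$$

To see this, choose the values $h(x)$ independently, with

$$\Pr(h(x)=y')=\frac1r+\frac{g(x)}{2r}\Big(\mathbf 1[y'=y]-\frac1r\Big)\in\Big[\frac1{2r},\frac34\Big].$$

For fixed $f$, the mean of $A_h(f)$ is $T_yg(f)/(2r)$. Its centered part $Z$ is a linear combination of independent centered Bernoulli variables, each of variance at least $1/(8r)$. Hence $\mathbb EZ^4\le8r(\mathbb EZ^2)^2$, and so $\mathbb E_hA_h(f)^4\le C(\mathbb E_hA_h(f)^2)^2$.

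By the Paley–Zygmund inequality, $|A_h(f)|\ge|T_yg(f)|/(4r)$ with probability at least $c$. Averaging over $f$ proves (A.1). From here on assume that $\beta$ is small.

*Step 2.* Put $K=\beta^{3/4}$. Call a non-empty set $B$ of targets *heavy* if $\mu(B)|Ug|>K$ throughout $B$, for some $g$ with $|g|\le1$. Take a maximal disjoint family of heavy sets $B_i$, with witnesses $g_i$. Let $F_0$ be the complement of their union.

The random function $g=\sum_i\varepsilon_i\mu(B_i)g_i$ has $|g|\le1$. For $f\in B_i$, at least one of the two values of $\varepsilon_i$ makes $|Ug(f)|>K$. Thus (A.1) gives

$$1-\mu(F_0)\le2\beta/K=2\beta^{1/4}.$$

By maximality, $\mu(F_0\cap\{|Ug|>t\})\le K/t$ for all $t>0$ and all $|g|\le1$. Integrating,

$$\int_{F_0}|Ug|^{1/2}\,d\mu\le2\sqrt K.\tag{A.2}$$

*Step 3.* Let $\Gamma$ be the supremum of

$$\int_{F_0}\Big(\sum_i|Ug_i|^2\Big)^{1/4}d\mu$$

over finite families with $\sum_ig_i(x)^2\le1$ for every $x$. By Cauchy–Schwarz, $\Gamma\le N^{1/4}<\infty$.

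For such a family put $G=\sum_i\varepsilon_ig_i$. Let $G'$ be $G$ clipped to $[-b,b]$, and let $G''=G-G'$. Since $|G''|\le G^2/(4b)$ and $\mathbb E_\varepsilon G(x)^4\le3$, we have $\mathbb E_\varepsilon G''(x)^2\le b^{-2}$. The functions $b\sqrt{\Pr(\varepsilon)}\,G''$, indexed by the sign vector $\varepsilon$, thus form an admissible family. So

$$\int_{F_0}(\mathbb E_\varepsilon|UG''|^2)^{1/4}\,d\mu\le\Gamma/\sqrt b.$$

Khintchine's inequality supplies an absolute $c_0>0$ with

$$c_0\Big(\sum_i|Ug_i|^2\Big)^{1/4}\le\mathbb E_\varepsilon|UG|^{1/2}\le\mathbb E_\varepsilon|UG'|^{1/2}+(\mathbb E_\varepsilon|UG''|^2)^{1/4}.$$

Integrating and using (A.2), we get $c_0\Gamma\le2\sqrt{bK}+\Gamma/\sqrt b$. The choice $b=4/c_0^2$ gives $\Gamma\le C\beta^{3/8}$.

*Step 4.* Let $S$ be any convex combination of the functions $|Ug|^2$, $g\in\{\pm1\}^X$. Step 3 gives $\int_{F_0}S^{1/4}d\mu\le C\beta^{3/8}$. By Markov's inequality and Step 2,

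$$\mu(S>\beta^{1/2})\le\delta_0:=C\beta^{1/4}.$$

Consider the compact convex set of weights $w$ with $0\le w\le1$ and $\mathbb E_\mu(1-w)\le\delta_0$. For each $S$, the weight $\mathbf 1[S\le\beta^{1/2}]$ lies in this set and has $\mathbb E_\mu wS\le\beta^{1/2}$. By the minimax theorem, a single weight $w_y$ in the set satisfies

$$\mathbb E_\mu w_y|Ug|^2\le\beta^{1/2}$$

for all sign functions $g$. By convexity the same holds for all $|g|\le1$.

Put $w=\min_yw_y$ and $\delta=\mathbb E_\mu(1-w)\le r\delta_0\le1/2$, and let $\mu_0=w\mu/(1-\delta)$. Since $A_h=\sum_yT_y\mathbf 1[h=y]$, we have $\sigma(\mu_0)\le\sqrt2\,r\beta^{1/4}$. This proves (3.7). ∎

## Appendix B. Why a fixed advantage is always visible

This appendix proves the lower bound in (3.6). Let $h$ attain $\kappa$, answer with $h$, and put $p=1/r$. Averaged over the questions and the target, the number $z$ of correct answers is a mixture of the laws $\mathrm{Bin}(N,p+A_h(f))$. This mixture is within Kolmogorov distance $D$ of $\mathrm{Bin}(N,p)$. We need a test function for which positive and negative advantages cannot cancel.

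With $\eta=1/(10\sqrt N)$, define

$$\psi(z)=\operatorname{Re}\int_0^1\big(1+i(1-p)t\eta\big)^z\big(1-ipt\eta\big)^{N-z}\,dt.$$

Then $|\psi|\le2$ and $|\psi(z+1)-\psi(z)|\le1/\sqrt N$ on $\{0,\dots,N\}$. Write $b=\eta A=\tan u$. By the binomial theorem, the mean of $\psi$ under $\mathrm{Bin}(N,p+A)$ is

$$\Psi(A)=\operatorname{Re}\int_0^1(1+itb)^N\,dt=(1+b^2)^{N/2}\,\frac{\sin((N+1)u)}{(N+1)\sin u},$$

with $\Psi(0)=1$.

For integers $k\ge2$ and $0<|u|\le\pi/2$,

$$k^2\csc^2(ku)\ge\csc^2u+(k^2-1)/3.\tag{B.1}$$

Indeed, for $|u|<\pi/k$, use the identity $k^2\csc^2(ku)=\sum_{l=0}^{k-1}\csc^2(u+l\pi/k)$. The terms with $l\ge1$ sum to an even convex function whose value at $0$ is $(k^2-1)/3$. For $|u|\ge\pi/k$, the right side of (B.1) is at most $k^2/4+k^2/3<k^2$.

Apply (B.1) with $k=N+1$. Since $Nb^2\le1/100$,

$$\Psi(A)^2\le\frac{1+1.01Nb^2}{1+0.33N(N+2)b^2}.$$

For $N\ge2$ it follows that

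$$1-\Psi(A)^2\ge\frac{0.15N^2b^2}{1+0.66N^2b^2}.$$

Hence $1-\Psi(A)\ge c\min\{1,NA^2\}$. By Jensen's inequality, the means of $\psi$ under the mixture and under $\mathrm{Bin}(N,p)$ differ by at least $c\kappa^2$.

For $K\ge1$, make $\psi$ constant on each side of the window $|z-Np|\le K\sqrt N$, using its values at the ends of the window. The new function has total variation at most $2K$, so its two means differ by at most $2KD$. By Chebyshev's inequality, each of the two laws puts mass at most $K^{-2}+2D$ outside the window. Therefore

$$c\kappa^2\le C(KD+K^{-2})\quad\text{for all }K\ge1.$$

Optimizing over $K$ gives $D\ge c\kappa^3$. ∎
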